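\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sh}[1]{\langle #1\rangle}
\newcommand{\pI}{\cdot|I|^{\Oh(1)}}
\newcommand{\Moral}[1]{\textsc{$#1$-Moral BNSL}}
\newcommand{\Skel}[1]{\textsc{$#1$-Skeleton BNSL}}

\title{Which Sparse Bayesian Networks Can Be Learned\\ in Single-Exponential Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal Bayesian network on $n$ variables can be computed from its local scores in $2^n\pI$ time, where $|I|$ is the input size. We ask which sparsity constraints on the moralized graph preserve a single-exponential running time. For every fixed minor-closed graph class we give a $2^{n+o(n)}\pI$-time algorithm. For bounded treewidth and arbitrary scores, this lowers the base from 3 to 2. Bounded degree behaves differently. Consider any class, other than the class of all graphs, that is closed under topological minors and contains all graphs of maximum degree 4. Assuming the Exponential Time Hypothesis (ETH), we rule out $2^{\Oh(n)}\pI$ time for this class. Maximum degree 3 does allow single-exponential time, as does every fixed degree bound on the skeleton. A budget on the number of edges of the moralized graph allows single-exponential time with two parents per vertex. Under ETH it does not with three, and with unrestricted parent sets even $2^{o(n^2)}\pI$ time is impossible.

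Our main reduction uses linear coding where earlier reductions use routing. It also shows that, under ETH, binary constraint satisfaction with $r$ variables, degree 3, and domain size $q$ has no $g(r)\cdot q^{o(r/(\log r)^{1-\kappa})}$-time algorithm, for a small absolute constant $\kappa>0$.
\end{abstract}

\section{Introduction}

A Bayesian network represents a joint distribution of $n$ variables by a directed acyclic graph (DAG) together with one conditional distribution per vertex. In \textsc{Bayesian Network Structure Learning} (BNSL), each vertex comes with scores for its possible parent sets, and we seek a DAG of maximum total score. There are $2^{\Theta(n^2)}$ DAGs, but dynamic programming over vertex subsets finds the best one in $2^n\pI$ time~\cite{OM03,SM06}. The algorithm builds the network in topological order and remembers only which vertices it has placed.

A learned network is often required to be sparse. The cost of inference is governed by the \emph{moralized graph}, in which each vertex forms a clique with its parents. It is therefore natural to constrain this graph, and not only the underlying undirected graph of the network, its \emph{skeleton}. Gr\"uttemeier and Komusiewicz~\cite{GK22} examined both kinds of constraints and found that very few of them lead to polynomial-time algorithms. For the others, exact learning is presumably exponential, and the question becomes how much the constraint adds to the cost of $2^n$. We show that this can be anything from a subexponential factor to a return to $2^{\Theta(n^2)}$.

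\paragraph{Known Results.}
Korhonen and Parviainen~\cite{KP13} learn an optimal network whose moralized graph has fixed treewidth $\omega$ in $3^n n^{\omega+\Oh(1)}$ time. Fast subset convolution~\cite{BHKK07} reduces the base of such recurrences to 2, but its running time depends on the magnitude of the scores. Polytrees can be learned in $3^n\pI$ time~\cite{GKM21}. Harviainen, Sommer, and Sorge~\cite{HSS26} improved this to $(2+\varepsilon)^n\pI$ for bounded parent set size.

Gr\"uttemeier and Komusiewicz~\cite{GK22} proved NP-hardness for maximum degree 2 and for components of size 3. They also showed that a budget of $k$ edges is fixed-parameter tractable on the skeleton but W[1]-hard on the moralized graph, and they asked for further constraints that separate the two graphs.

Super-exponential lower bounds are known for \textsc{Subgraph Isomorphism}~\cite{CFG17} and for permutation constraints of arity four~\cite{KG13}. Those reductions use a superlinear number of edges or constraints. For binary constraint satisfaction problems (CSPs) of bounded degree with $r$ variables and domain size $q$, Marx~\cite{M10} ruled out $g(r)\cdot q^{o(r/\log r)}$ time under ETH. Curticapean et al.~\cite{CDNW25} derive this bound from routing in Bene\v{s} networks.

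\paragraph{Our Results.}
Table~\ref{tab} gives an overview. We call a running time \emph{single-exponential} if it is $2^{\Oh(n)}\pI$.

\begin{table}[t]
\caption{Running times, with factors $|I|^{\Oh(1)}$ omitted. The graph class and the degree bound are fixed, and $k$ is part of the input. Lower bounds assume ETH. The last five skeleton entries are from Proposition~\ref{prop:skeleton}.}
\label{tab}
\begin{center}
\small
\begin{tabular}{lll}
\toprule
\textbf{Constraint}&\textbf{Skeleton}&\textbf{Moralized Graph}\\
\midrule
Minor-closed class & $2^{n+o(n)}$ for bounded & $2^{n+o(n)}$ (Thm~\ref{thm:minor})\\
& parent set size (Thm~\ref{thm:minor}) &\\
\midrule
Maximum degree 3 & $5^n$ & $2^{\Oh(n)}$ (Cor~\ref{cor:three})\\
Maximum degree $\Delta\ge4$ & $(\Delta+2)^n$ & no $2^{\Oh(n)}$ (Thm~\ref{thm:degree})\\
\midrule
$k$ edges, two parents & $2^n$ & $2^{\Oh(n)}$ (Thm~\ref{thm:two})\\
$k$ edges, three parents & $2^n$ & no $2^{\Oh(n)}$ (Thm~\ref{thm:edges3})\\
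$k$ edges & $2^n$ & $2^{\Oh(n^2)}$, no $2^{o(n^2)}$ (Thm~\ref{thm:square})\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

First, every fixed minor-closed constraint on the moralized graph can be enforced in $2^{n+o(n)}\pI$ time. This covers bounded treewidth, planarity, and, for fixed parameter values, all constraints studied in~\cite{GK22}.

Second, we consider classes $\Pi$ that are closed under topological minors. These include both the minor-closed classes and the degree bounds. Suppose that $\Pi$ is not the class of all graphs.
\begin{itemize}
\item If $\Pi$ misses some graph of maximum degree at most 3, and membership in $\Pi$ can be tested in $2^{\Oh(n)}$ time, then learning is single-exponential.
\item If $\Pi$ contains all graphs of maximum degree at most 4, then learning is not single-exponential unless ETH fails. This holds even with three parents per vertex and scores in $\{0,1\}$.
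\end{itemize}
Of the classes between these cases we treat only the degree bound 3, which is single-exponential. This determines the threshold for degree bounds. Since every degree bound on the skeleton is single-exponential, it also gives separations of the kind asked for in~\cite{GK22}.

Third, we determine the corresponding threshold for an edge budget on the moralized graph: it lies between two and three parents. With unrestricted parent sets, enumerating all DAGs is optimal under ETH up to the constant in the exponent.

The main obstacle to the lower bounds for three parents is that a solution consists of only $\Oh(n)$ choices of $\Oh(\log n)$ bits each, and these interact in only $\Oh(n)$ places. With $r=\Theta(n)$ and $q=n^{\Theta(1)}$, the expression $q^{r/\log r}$ in Marx's bound is just $2^{\Theta(n)}$. We therefore have to lose less than the logarithmic factor that routing costs. We achieve this by sending linear combinations of values. As a by-product, $\log r$ in Marx's bound improves to $(\log r)^{1-\kappa}$ for CSPs of degree 3. We are not aware of an earlier statement of this improvement.

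The coding idea itself is not ours. We recall it from an OpenAI preprint on integer multiplication~\cite{O26}, where a finite network built from intersecting triples saves a small amount of rank and is applied recursively to rearrange arrays. Evaluating set intersections in two characteristics goes back at least to Alon~\cite{A98}. We prove the variant that we need from scratch.

\section{Preliminaries}

\subsection{Notation}
We write $[a]:=\{1,\dots,a\}$, and logarithms are binary. In a DAG, $P_v$ is the parent set of $v$, and $P_v\cup\{v\}$ is the \emph{family} of $v$. The moralized graph is the union of the cliques on all families.

Graph classes are closed under isomorphism. We write $\Pi_\Delta$ for the class of graphs of maximum degree at most $\Delta$. A graph $H$ is a \emph{topological minor} of $G$ if $G$ contains a subdivision of $H$. If $H\in\Pi_3$, then $H$ is a topological minor of $G$ if and only if it is a minor of $G$. Graphs that exclude a fixed minor have a linear number of edges. Every minor-closed class has finitely many minimal forbidden minors and can be recognized in polynomial time. See Diestel~\cite{D17} for these facts.

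\subsection{Bayesian Network Structure Learning}

\paragraph{Problem Definitions.}
For a fixed graph class $\Pi$, we consider the following problem.
\begin{center}
\begin{minipage}{.9\linewidth}
\Moral{\Pi}\\
\textbf{Input}: A set $N$ of $n$ vertices, local scores $\Fa=\{f_v\colon 2^{N\setminus\{v\}}\to\mathbb{N}_0\mid v\in N\}$, and an integer $t$.\\
\textbf{Question}: Is there a DAG on $N$ with $\sum_v f_v(P_v)\ge t$ whose moralized graph belongs to $\Pi$?
\end{minipage}
\end{center}
In \Moral{(\Pi_0+e)}, the input also contains an integer $k$, and the moralized graph may have at most $k$ edges. In \Moral{(\Pi_F+e)}, it must become a forest after at most $k$ edge deletions. The \textsc{Skeleton} problems constrain the skeleton instead. These names follow~\cite{GK22}.

\paragraph{Input Representation.}
An instance $I$ lists the empty parent set and all parent sets of nonzero score, with scores in binary. Bounds on the parent set size refer to the listed sets. If a constraint is preserved under edge deletion, then only listed sets need to be considered, since any other parent set can be replaced by $\emptyset$.

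In our reductions, some vertices receive a list of \emph{admissible} parent sets. These sets have score 1, all other sets have score 0, and $t$ is the number of vertices that have a list. Each such vertex must then choose from its list, and we may assume that the remaining vertices have no parents. A parent set is \emph{forced} if it is the only admissible one. A \emph{forced child} of $v$ is a vertex with forced parent set $\{v\}$.

\paragraph{Basic Observations.}
On the skeleton, degrees and edges are easy to track, because different parent sets never contribute the same edge.

\begin{proposition}\label{prop:skeleton}
\Skel{\Pi_\Delta} can be solved in $(\Delta+2)^n\pI$ time, and \Skel{(\Pi_0+e)} can be solved in $2^n\pI$ time.
\end{proposition}
\begin{proof}
Build the network by repeatedly adding a vertex with a listed parent set among the vertices placed so far. Store the best score for each set of placed vertices together with their current degrees, or together with the current number of arcs. There are at most $(\Delta+2)^n$ and $2^nn^2$ such states, respectively.
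\end{proof}

\subsection{Exponential-Time Complexity}
ETH states that, for some $c>0$, \textsc{3-SAT} on $\nu$ variables cannot be solved in $\Oh(2^{c\nu})$ time. By the Sparsification Lemma~\cite{IPZ01} and linear-size reductions, ETH implies the same statement, with another constant, for \textsc{3-Coloring} on $\nu$-vertex graphs of maximum degree at most 4; see~\cite{CFG17}. All our lower bounds start from this problem.

\section{BNSL with an Excluded Minor}

Our algorithm guesses a small separator that splits the unknown moralized graph into small parts. It solves all possible parts by brute force and combines them by dynamic programming over subsets. Separators of an unknown solution are used in a related way in~\cite{AFS12,HSS26}. Here we must also ensure that the union of independently chosen parts belongs to $\Pi$. Hidden constants in this section depend on $\Pi$.

\subsection{Separators and Representatives}
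Alon, Seymour, and Thomas~\cite{AST90} proved that every $n$-vertex graph without a $K_h$ minor has a set of at most $h^{3/2}\sqrt n$ vertices whose deletion leaves components with at most $n/2$ vertices.

\begin{lemma}\label{lem:parts}
Fix $h$. Let $G$ be an $n$-vertex graph without a $K_h$ minor, and let $\rho\in[n]$. Then $V(G)$ can be partitioned into a non-empty set $S$ of size $\Oh(\sqrt{n\rho})$ and possibly empty sets $X_1,\dots,X_\rho$ of size at most $2n/\rho$, with no edges between different sets $X_i$.
\end{lemma}
\begin{proof}
While some component has more than $n/\rho$ vertices, move a separator of this component to $S$. For $i\ge0$, the treated components with size in $(2^in/\rho,\,2^{i+1}n/\rho]$ are pairwise disjoint. There are thus at most $\rho/2^i$ of them, and they contribute $\Oh(\sqrt{n\rho/2^i})$ vertices. Summing over $i$ bounds $|S|$. If $S$ is empty, add any vertex. Finally, fill $X_1,X_2,\dots$ with the remaining components, moving to the next set once the current one has at least $n/\rho$ vertices.
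\end{proof}

Let $\Pi$ be a minor-closed class other than the class of all graphs, and fix a graph $G_S\in\Pi$ on a non-empty set $S$. An \emph{$S$-graph} is a graph $G$ with $S\subseteq V(G)$ and $G[S]=G_S$. We obtain $G\oplus K$ from disjoint copies of two $S$-graphs by identifying their copies of $G_S$. We write $G\equiv G'$ if
\[
G\oplus K\in\Pi\iff G'\oplus K\in\Pi\qquad\text{for every $S$-graph $K$.}
\]

\begin{lemma}[Baste, Sau, and Thilikos~\cite{BST23}]\label{lem:rep}
There is a constant $c$, depending only on $\Pi$, such that every $S$-graph in $\Pi$ is equivalent to an $S$-graph in $\Pi$ with at most $c|S|$ vertices.
\end{lemma}

Baste et al.\ consider the equivalence that preserves, under every gluing, all minors up to a given size. They show that its smallest $K_h$-minor-free representatives have size linear in $|S|$. The form above follows by taking the given size to cover the forbidden minors of $\Pi$.

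Let $\mathcal R$ be the set of $S$-graphs in $\Pi$ with at most $c|S|$ vertices, using fixed names for the vertices outside $S$. These graphs have $\Oh(|S|)$ edges, so for $S\subseteq N$ we can list them in $2^{\Oh(|S|\log n)}$ time. To test $G\equiv G'$, it suffices to try all $K\in\mathcal R$. Indeed, a graph $K\notin\Pi$ distinguishes nothing, and a graph $K\in\Pi$ can be replaced by an equivalent member of $\mathcal R$.

\subsection{An Algorithm for Minor-Closed Classes}

\begin{theorem}\label{thm:minor}
For every fixed minor-closed class $\Pi$, \Moral{\Pi} can be solved in $2^{n+\Oh(n^{4/5}\log n)}\pI$ time. The same holds for \Skel{\Pi} if the parent set size is bounded by a constant.
\end{theorem}
\begin{proof}
If $\Pi$ contains all graphs, use the unconstrained algorithm. Otherwise, choose $h$ with $K_h\notin\Pi$. In a solution, every vertex has fewer than $h$ parents. Set $\rho:=\lceil n^{1/5}\rceil$.

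\textit{Algorithm.} Iterate over all choices of
\begin{itemize}
\item a non-empty set $S\subseteq N$ within the size bound $\Oh(n^{3/5})$ of Lemma~\ref{lem:parts}, a linear order $\prec$ on $S$, a graph $G_S\in\Pi$ on $S$, and a map $\mu\colon S\to[\rho]$, and
\item graphs $R_1,\dots,R_\rho\in\mathcal R$ with $R_1\oplus\dots\oplus R_\rho\in\Pi$.
\end{itemize}
Let $i\in[\rho]$, and let $X\subseteq N\setminus S$ have at most $2n/\rho$ vertices. A \emph{local solution} for $(i,X)$ gives each vertex of $X\cup\mu^{-1}(i)$ fewer than $h$ parents from $S\cup X$, such that
\begin{enumerate}
\item[a)] its arcs, together with all arcs $(u,v)$ with $u\prec v$, form a DAG, and
\item[b)] the graph $G_i$ on $S\cup X$ formed by $G_S$ and the cliques on its families is an $S$-graph with $G_i\equiv R_i$.
\end{enumerate}
By brute force, compute the best score $g_i(X)$ of a local solution, or $-\infty$ if there is none. Set $T[0,\emptyset]:=0$ and $T[0,Z]:=-\infty$ for $Z\ne\emptyset$. For $Z\subseteq N\setminus S$, compute
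\[
T[i,Z]:=\max_{X\subseteq Z,\ |X|\le 2n/\rho}\bigl(T[i-1,Z\setminus X]+g_i(X)\bigr).
\]
Return \emph{yes} if $T[\rho,N\setminus S]\ge t$ in some iteration.

\textit{Running Time.} There are $2^{\Oh(\rho n^{3/5}\log n)}=2^{\Oh(n^{4/5}\log n)}$ iterations. The same bound holds for the number of sets $X$, the number of candidate local solutions, and the time for one equivalence test. The table has at most $(\rho+1)2^n$ entries.

\textit{Correctness.} $(\Rightarrow)$ Suppose the algorithm returns \emph{yes}. The corresponding local solutions, on sets $X_1,\dots,X_\rho$, give every vertex exactly one parent set and have total score at least $t$. An arc with an endpoint in $X_i$ belongs to the $i$th local solution. Hence a directed cycle that avoids $S$ would lie in one local solution, contradicting a). Any other directed cycle splits at its vertices in $S$ into segments that each lie in one local solution. By a), each segment moves strictly forward in $\prec$, which is impossible. So we have a DAG. Its moralized graph is a subgraph of $G_1\oplus\dots\oplus G_\rho$. Replacing the graphs $R_i$ by $G_i$ one at a time shows that this graph is in $\Pi$.

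$(\Leftarrow)$ Take a solution with moralized graph $G$ and apply Lemma~\ref{lem:parts}. Let $G_S:=G[S]$, and let $\prec$ come from a topological order. Every family is a clique and so lies in some set $S\cup X_i$. Choose $\mu$ accordingly. The resulting graphs $G_i$ are $S$-graphs in $\Pi$ whose gluing is $G$. Lemma~\ref{lem:rep} provides suitable graphs $R_i$, and this iteration returns \emph{yes}.

\textit{Skeleton.} Apply Lemma~\ref{lem:parts} to the skeleton, and then move the parents of the original separator vertices into $S$. This enlarges $S$ by a constant factor, and every family again lies in some set $S\cup X_i$. Now proceed as above, using the listed parent sets and forming $G_i$ from arcs instead of cliques.
\end{proof}

A smaller base for all minor-closed classes would carry over to the maximum-weight Hamiltonian path problem, which is a special case of \Moral{\Pi_2} on the same vertex set.

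If a larger base is acceptable, $\Pi$ need not be minor-closed. We then enumerate shapes and embed each of them, following Amini, Fomin, and Saurabh~\cite{AFS12}.

\begin{proposition}\label{prop:minorfree}
Let $\Pi$ be a fixed class whose graphs exclude a fixed minor and for which membership can be tested in $2^{\Oh(n)}$ time. Then \Moral{\Pi} can be solved in $2^{\Oh(n)}\pI$ time. The first condition holds whenever $\Pi$ is closed under topological minors and $\Pi_3\not\subseteq\Pi$.
\end{proposition}
\begin{proof}
A \emph{queue} is a set of edges on $[n]$ that contains no two edges $\{a,b\}$ and $\{c,d\}$ with $a<c<d<b$. Every graph that excludes a fixed minor is isomorphic to a union of a bounded number of queues~\cite{DJM20}. When the edges of a queue are sorted lexicographically, both the left and the right endpoints are nondecreasing. Thus a queue has fewer than $2n$ edges, and all queues can be listed in $2^{\Oh(n)}$ time. Orienting their unions and testing membership gives $2^{\Oh(n)}$ DAGs on $[n]$ with moralized graph in $\Pi$, including an isomorphic copy of every solution.

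For each of these DAGs, recursive separators give a path decomposition of the moralized graph of width $\Oh(\sqrt n)$. We find the best bijection from $[n]$ to $N$ by dynamic programming along this decomposition. A state consists of the set of images used so far and the images of the current bag, and each family is scored in the first bag that contains it. There are $2^nn^{\Oh(\sqrt n)}$ states.

The last statement holds because minors and topological minors coincide for graphs in $\Pi_3$.
\end{proof}

\section{BNSL with at Most Two Parents}

Several families may contain the same edge of the moralized graph, so the proof of Proposition~\ref{prop:skeleton} does not apply. With two parents, however, all families that share an edge can be added in one step.

A \emph{stack} on a pair $\{a,b\}$ is a possibly empty sequence of further vertices with two parents each. The parent set of each vertex is either $\{a,b\}$ or the pair of endpoints of an arc that enters an earlier vertex of the stack.

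\begin{theorem}\label{thm:two}
For parent set size at most 2, \Moral{(\Pi_0+e)} and, for every fixed $\Delta$, \Moral{\Pi_\Delta} can be solved in $2^{\Oh(n)}\pI$ time.
\end{theorem}
\begin{proof}
The \emph{load} of a multiset of edges is its size for the first problem and its degree vector for the second. We keep only loads that obey the constraint. As we may assume $k\le n^2$, there are $2^{\Oh(n)}$ of them.

\textit{Algorithm.} First compute the best score of a stack for each pair $\{a,b\}$, vertex set $X$, and load of its arcs. A non-empty stack consists of a first vertex $v$ with parents $\{a,b\}$ and three disjoint stacks on $\{a,b\}$, $\{a,v\}$, and $\{b,v\}$. Conversely, every such combination is a stack. So we maximize over $v$ and over all ways to split $X\setminus\{v\}$ and the remaining load into three parts.

Then compute the best score for each set of placed vertices and each total charged load, using three operations:
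\begin{enumerate}
\item Add a vertex without parents.
\item Add a vertex $v$ with one placed parent $a$, and a stack on $\{a,v\}$. Charge the edge $\{a,v\}$ and the arcs of the stack.
\item Add a non-empty stack on two placed vertices $a,b$. Charge the edge $\{a,b\}$ and the arcs of the stack.
\end{enumerate}

\textit{Running Time.} Both tables have $2^{\Oh(n)}$ entries, and each entry is a maximum of $2^{\Oh(n)}$ terms.

\textit{Correctness.} Every sequence of operations produces a DAG and charges each edge of its moralized graph at least once. Hence the constraint holds.

Conversely, take a solution and a topological order. Define the \emph{base} of each vertex $v$ with two parents as follows. If its parents are joined by an arc whose head has two parents, then $v$ inherits the base of this head. Otherwise, its base is $P_v$. The vertices with a common base form a stack on it. Each base is either a pair joined by an arc into a vertex with one parent, or a pair joined by no arc. Thus the solution decomposes into operations that charge each edge exactly once. Sort the operations by their earliest new vertex. An operation requires only the parents of this vertex to be placed, and these are added by earlier operations.
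\end{proof}

\begin{corollary}\label{cor:three}
\Moral{\Pi_3} can be solved in $2^{\Oh(n)}\pI$ time.
\end{corollary}
\begin{proof}
No vertex has more than three parents, and a family with three parents is an entire component of the moralized graph. Iterate over the set $Z$ of vertices in such components. Partition $Z$ optimally into networks on four vertices by dynamic programming over subsets, and apply Theorem~\ref{thm:two} to $N\setminus Z$ with the parent sets of size at most 2.
\end{proof}

\section{A Lower Bound for Sparse Constraint Satisfaction}

We now establish the hardness of the problem from which our reductions for three parents start.
\begin{center}
\begin{minipage}{.9\linewidth}
\textsc{Cubic CSP}\\
\textbf{Input}: A 3-regular bipartite multigraph on $r$ \emph{variables} with sides $X$ and $Y$, an integer $q$, and a relation $R_c\subseteq[q]^2$ for each edge $c=(x,y)$, called a \emph{constraint}.\\
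\textbf{Question}: Is there a map $\sigma\colon X\cup Y\to[q]$ with $(\sigma(x),\sigma(y))\in R_c$ for every constraint $c=(x,y)$?
\end{minipage}
\end{center}
An instance with an empty relation is trivial, so later sections assume that there is none.

To express \textsc{3-Coloring}, we pack many colors into one variable and rearrange them until the colors of adjacent vertices meet. The number of variables is the number of operations needed for this rearrangement. We first reduce this number in an algebraic model and then translate back.

\subsection{Shift Circuits}
For square matrices $M$ of a given size over $\F_2$, let $\sh M$ denote formal $\F_3$-linear operators with
\begin{equation}\label{eq:shift}
\sh 0x=x\qquad\text{and}\qquad\sh M\sh{M'}x=\sh{M+M'}x.
\end{equation}
In particular, $\sh M\sh Mx=x$. A \emph{shift circuit} is a straight-line program with two kinds of gates. A \emph{linear gate} forms an $\F_3$-linear combination of two earlier values, and a \emph{shift gate} applies some $\sh M$ to an earlier value. The \emph{cost} is the sum of the ranks of the matrices in the shift gates. Outputs are formal expressions in the inputs, simplified by linearity and~\eqref{eq:shift}. Consequently, applying an additive map $\varphi$ to all matrices in a circuit applies $\varphi$ to all matrices in its outputs.

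Let $\one$ denote the identity matrix. Our aim is to apply $\sh\one$ to many inputs at an average cost below the rank of $\one$. This subsection is our variant of the construction credited to~\cite{O26} in the introduction.

Let $\mathcal V$ be the set of the 560 three-element subsets of $[16]$. Let $\mathcal E$ be the set of ordered pairs $(u,v)\in\mathcal V^2$ for which $|u\cap v|$ is even. For $v\in\mathcal V$ with characteristic vector $\chi_v\in\F_2^{16}$, set $Q_v:=\chi_v\chi_v^{\mathsf T}$. This is an idempotent matrix of rank 1, and $Q_uQ_v=Q_vQ_u=0$ for $(u,v)\in\mathcal E$. Therefore $\one+Q_v$ has rank 15, and $\one+Q_u+Q_v$ has rank 14 for $(u,v)\in\mathcal E$.

Over $\F_3$, set $L_{uv}:=1-|u\cap v|$. Then $L_{vv}=1$. If $u\ne v$ and $(u,v)\notin\mathcal E$, then $|u\cap v|=1$ and hence $L_{uv}=0$.

\begin{lemma}\label{lem:primitive}
There is a shift circuit of cost $30|\mathcal V|+16|\mathcal E|+272$ that has inputs $x_v,y_v$ for $v\in\mathcal V$ and $z_{uv}$ for $(u,v)\in\mathcal E$, and computes
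\[
x'_v=\sh{\one+Q_v}x_v,\qquad y'_v=\sh{\one+Q_v}\bigl(y_v+\sh{Q_v}x_v\bigr),\qquad z'_{uv}=\sh\one z_{uv}.
\]
\end{lemma}
\begin{proof}
Compute each $x'_v$ directly, at cost 15. Next compute
\[
g_0:=\sh\one\sum_{u\in\mathcal V}x'_u\qquad\text{and}\qquad g_i:=\sh\one\sum_{u\ni i}x'_u\quad\text{for }i\in[16],
\]
at total cost $17\cdot16=272$. Linear gates then give
\[
s_v:=g_0-\sum_{i\in v}g_i=\sum_{u\in\mathcal V}L_{uv}\sh{Q_u}x_u.
\]
For each $(u,v)\in\mathcal E$, compute
\[
b_{uv}:=\sh{\one+Q_u+Q_v}\bigl(\sh{Q_u}z_{uv}+x_u\bigr)=\sh{\one+Q_v}\bigl(z_{uv}+\sh{Q_u}x_u\bigr)
\]
by the first expression, at cost $14+1$. Then $z'_{uv}=\sh{Q_v}b_{uv}-x'_u$ costs one more. Finally, for each $v$, compute at cost 15
\[
\sh{\one+Q_v}\Bigl(y_v+s_v+\sum_{u:(u,v)\in\mathcal E}L_{uv}z_{uv}\Bigr)-\sum_{u:(u,v)\in\mathcal E}L_{uv}b_{uv}.
\]
By the second expression for $b_{uv}$, this equals
\[
\sh{\one+Q_v}\Bigl(y_v+s_v-\sum_{u:(u,v)\in\mathcal E}L_{uv}\sh{Q_u}x_u\Bigr).
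\]
Only the term with $u=v$ remains from $s_v$, so this is $y'_v$.
\end{proof}

The circuit adds $\sh{Q_v}x_v$ to $y_v$ for all 560 sets $v$ at a total extra cost of only 272. Two rounds of such additions turn this into a net saving.

\begin{lemma}\label{lem:saving}
There are an integer $W$ and a shift circuit over $256\times256$ matrices that applies $\sh\one$ to each of its $W$ inputs and has cost less than $256W$.
\end{lemma}
\begin{proof}
For each $(u,v)\in\mathcal V^2$, take two inputs $x,y$ and consider the Kronecker products
\begin{align*}
M_0&:=Q_u\otimes Q_v,& M_1&:=(\one+Q_u)\otimes Q_v,\\
M_2&:=Q_u\otimes(\one+Q_v),& M_3&:=(\one+Q_u)\otimes(\one+Q_v).
\end{align*}
Their ranks are $1,15,15,225$, and their sum is $\one$.

For each fixed $v$, apply Lemma~\ref{lem:primitive} with $\varphi(M):=M\otimes Q_v$ to the 560 pairs $(x,y)$ with second index $v$. This yields
\[
x':=\sh{M_1}x\qquad\text{and}\qquad y':=\sh{M_1}(y+\sh{M_0}x).
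\]
For each fixed $u$, apply the lemma with $\varphi(M):=Q_u\otimes M$ to the 560 pairs $(y',-x')$ with first index $u$. This yields
\[
\sh{M_1+M_2}(y+\sh{M_0}x)\qquad\text{and}\qquad\sh{M_2}(-x'+\sh{M_0}y')=\sh{M_0+M_1+M_2}y.
\]
Apply $\sh{M_3}$ to both values to obtain $\sh{\one+M_0}y+\sh\one x$ and $\sh\one y$. Applying $\sh{M_0}$ to the second value and subtracting the result from the first gives $\sh\one x$. Both maps $\varphi$ preserve rank, so the cost for one pair is $30+30+450+1=511$.

Each of the 1120 applications of the lemma receives $|\mathcal E|$ further inputs $z$ of its own. At cost 16, it shifts such an input by $\one\otimes Q_v$ or by $Q_u\otimes\one$. We complete this to $\sh\one z$ by a shift with $\one\otimes(\one+Q_v)$ or $(\one+Q_u)\otimes\one$, at cost 240.

With $W:=2\cdot560^2+1120|\mathcal E|$, the total cost is
\[
256W-560^2+1120\cdot272=256W-8960.\qedhere
\]
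\end{proof}

For the rest of this work, set $R:=256W-1$ and define $\kappa\in(0,1)$ by $R=W\cdot256^{1-\kappa}$.

\begin{lemma}\label{lem:recursion}
Let $d\ge0$, and let $M$ be a square matrix over $\F_2$ of rank at most $256^d$. There is a shift circuit with $\Oh(W^d\cdot256^{(1-\kappa)d})$ gates that applies $\sh M$ to each of $W^d$ inputs and uses only shifts of rank at most 1.
\end{lemma}
\begin{proof}
Split each shift gate of Lemma~\ref{lem:saving} into shifts of rank 1. The resulting circuit has at most $R$ shift gates and a constant number $C$ of linear gates.

For $d=0$, one gate suffices. For $d\ge1$, write $M=UU'$, where $U$ has $256^d$ columns. For a $256\times256$ matrix $A$, define $\varphi(A):=U(A\otimes\one)U'$, where $\one$ has size $256^{d-1}$. This map is additive, sends the identity to $M$, and sends matrices of rank 1 to matrices of rank at most $256^{d-1}$. Take $W^{d-1}$ copies of the circuit with $\varphi$ applied. All copies of one shift gate use the same matrix, so we replace them together by one circuit from the induction hypothesis.

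The number of gates satisfies $g_d\le Rg_{d-1}+CW^{d-1}$. Since $R\ge2W$, we get $g_d=\Oh(R^d)$.
\end{proof}

\subsection{Permuting Packed Symbols}
A \emph{word} is a vector in $\F_3^B$, and its coordinates are \emph{symbols}. A \emph{word circuit} is a straight-line program in which each gate applies a linear map to two words and produces one word.

\begin{lemma}\label{lem:permute}
Let $\ell\ge1$, let $B$ be a multiple of $2^\ell$, and let $w=2^p$ with $p\ge2\ell$. Every permutation of the $wB$ symbols of $w$ words is computed by a word circuit with $\Oh(wp/\ell^\kappa)$ gates. The circuit can be constructed in time polynomial in $wB$.
\end{lemma}
\begin{proof}
Address the words by $p$ bits. Let $J$ be a set of $\lambda\le\ell$ address bits, and group the words that agree outside $J$. An \emph{exchange on $J$} sends $B/2^\lambda$ symbols from each word to each word of its group. Since one gate can permute a word internally, we are free to choose which symbols go where.

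\textit{Computing an Exchange.} View a group as an array $x\colon\F_2^\lambda\times\F_2^\lambda\to\F_3^{B/2^\lambda}$ whose rows are its words. For a $\lambda\times\lambda$ matrix $M$, define
\[
(\sh Mx)(i,j):=x(i+Mj,\,j).
\]
These operators are linear and satisfy~\eqref{eq:shift}. Each row of $\sh\one x$ contains exactly one entry from each row of $x$, so $\sh\one$ performs the exchange.

If $M$ has image $\{0,e\}$, then row $i$ of $\sh Mx$ is a linear function of rows $i$ and $i+e$ of $x$. Thus a shift of rank at most 1 takes $2^\lambda$ word gates, and so does a linear gate.

Let $d:=\lceil\log_{256}\ell\rceil$. Then $W^d=\Oh(2^\ell)$, while the number of groups is $w/2^\lambda\ge2^\ell$. We may therefore pad the number of arrays to a multiple of $W^d$ at the price of a constant factor. By Lemma~\ref{lem:recursion}, the exchange takes $\Oh(w\ell^{1-\kappa})$ word gates.

\textit{Combining Exchanges.} We use the classical argument for Bene\v{s} networks. Form the $B$-regular bipartite multigraph that has one edge for each symbol, from its source word to its target word. Decompose it into $B$ perfect matchings. Choose a set $J$ of $\lambda$ address bits, and label $B/2^\lambda$ matchings by each value in $\F_2^\lambda$. Every source word and every target word then has $B/2^\lambda$ symbols with each label.

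A first exchange sets the $J$-bits of the address of each symbol to its label. A last exchange changes these bits from the label to those of the target. In between, for each label, we need a permutation among the words whose $J$-bits equal this label. We treat these permutations recursively and simultaneously on the remaining address bits, taking $\ell$ bits at a time, or all that remain. When no bits remain, we permute within words.

This gives $2\lceil p/\ell\rceil$ exchanges, each on all $w$ words, and hence $\Oh(wp/\ell^\kappa)$ gates. All steps, including the matrix factorizations in Lemma~\ref{lem:recursion}, take polynomial time.
\end{proof}

\subsection{Hardness of \textsc{Cubic CSP}}

\begin{theorem}\label{thm:csp}
Unless ETH fails, \textsc{Cubic CSP} cannot be solved
\begin{enumerate}
\item[a)] in $2^{o(r(\log\log r)^\kappa)}$ time, even when $q\le r^{1/3}$, or
\item[b)] in $g(r)\cdot q^{o(r/(\log r)^{1-\kappa})}$ time, for any function $g$.
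\end{enumerate}
\end{theorem}
\begin{proof}
Let $G$ be an instance of \textsc{3-Coloring} with $\nu$ vertices and maximum degree at most 4.

\textit{Construction.} Take $\ell,B,w,p$ as in Lemma~\ref{lem:permute}, where also $B$ is divisible by 4 and $wB\ge4\nu$. Give each vertex four positions in one input word, and each edge two positions in one output word. Choose a permutation that moves one position of each endpoint of an edge to the positions of this edge. Then $G$ is 3-colorable if and only if there is an input in which the four symbols of each vertex agree and, in the output, the two symbols of each edge differ. Take the circuit of Lemma~\ref{lem:permute} for this permutation.

Create one variable for each input and each gate. A value is a pair of words, so $q=9^B$. An input variable \emph{produces} the first word of its pair, and a gate variable produces the result of the gate on its pair. For each argument of a gate, add a constraint requiring it to equal the word produced by the corresponding predecessor. Express the condition on each input or output word as a constraint with a new dummy variable.

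Replace every variable that occurs in $j$ constraints by a path of $j$ copies joined by equality constraints, with one occurrence per copy. Subdivide each constraint by a further copy of one of its variables. The graph is now bipartite with maximum degree at most 3. Add unconstrained variables until both sides have the same size, at least $w$. Then add constraints that allow all pairs until every degree is 3.

The resulting instance is equivalent to $G$, is computed in time polynomial in $wB$ and $q$, and has $w\le r=\Oh(wp/\ell^\kappa)$.

\textit{Statement a).} For large $\nu$, let $B=2^\ell$ be the largest power of two that is at most $(\log\nu)/20$. Let $w$ be the least power of two with $wB\ge4\nu$. Then $p\ge2\ell$, $wp=\Oh(\nu)$, and $\ell\ge\log\log\nu-6$. It follows that $r=\Oh(\nu/(\log\log\nu)^\kappa)$. Also $q\le\nu^{0.16}\le r^{1/3}$, since $r\ge\nu/\log\nu$. The supposed algorithm would decide $G$ in $2^{o(\nu)}$ time.

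\textit{Statement b).} Fix a large constant $\ell$ and set $p:=2\ell$. Let $B$ be the least multiple of $2^\ell$ with $wB\ge4\nu$. Then $r$ is bounded in terms of $\ell$. Moreover, $r/(\log r)^{1-\kappa}=\Oh(w)$ and, for large $\nu$, $\log q=\Oh(\nu/w)$, both with absolute constants. The construction and the supposed algorithm thus take $\Oh(2^{\varepsilon\nu})$ time, where $\varepsilon$ tends to 0 as $\ell$ grows. This contradicts ETH.
\end{proof}

\section{BNSL with Bounded Degree}

We next prove our main lower bound. Like Kim and Gon\c{c}alves~\cite{KG13}, we store values as positions in an ordering, here a topological order of the network. Like Cygan et al.~\cite{CFG17}, we guess how often each value occurs in order to keep the number of vertices linear.

\begin{theorem}\label{thm:degree}
Let $\Pi$ be a class that is closed under topological minors, contains $\Pi_4$, and is not the class of all graphs. Unless ETH fails, \Moral{\Pi} cannot be solved in $2^{o(n(\log\log n)^\kappa)}\pI$ time, even when the parent set size is at most 3 and all scores are 0 or 1.
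\end{theorem}
\begin{proof}
Let $H\notin\Pi$ have the smallest possible maximum degree, say $\Delta+1$. Then $\Delta\ge4$ and $\Pi_\Delta\subseteq\Pi$.

Take an instance of \textsc{Cubic CSP} with $r$ variables, $m=3r/2$ constraints, and $q\le r^{1/3}$. Increase all values on side $Y$ by $q$, so that every pair $(\alpha,\beta)$ in a relation has $\alpha<\beta$. A \emph{profile} consists of a multiset of values $\gamma_1,\dots,\gamma_r\in[2q]$ and a multiset of pairs $(\alpha_1,\beta_1),\dots,(\alpha_m,\beta_m)\in\bigcup_cR_c$ with
\begin{equation}\label{eq:profile}
\sum_{j=1}^m(\alpha_j+\beta_j)=3\sum_{i=1}^r\gamma_i.
\end{equation}
Since every variable has degree 3, the values and pairs of a satisfying assignment form a profile. There are at most $(m+1)^{q^2+2q}=2^{o(r)}$ profiles. For each of them we construct, in polynomial time, an instance with $\Theta(r)$ vertices. We show that the CSP is satisfiable if and only if one of these is a yes-instance. Theorem~\ref{thm:csp}~a) then gives the result.

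\textit{Construction.} We first describe a \emph{block}. It contains a vertex for each variable and the following \emph{main vertices}: $x_c,y_c$ for each constraint $c=(x,y)$, $a_i$ for $i\in[r]$, and $b_j,d_j$ for $j\in[m]$. Only three kinds of vertices have a choice:
\begin{itemize}
\item For a variable, all sets $\{a_i\}$ are admissible.
\item For $b_j$, all sets $\{x_c\}$ are admissible.
\item For $d_j$, the sets $\{x_c,y_c,b_j\}$ with $(\alpha_j,\beta_j)\in R_c$ are admissible.
\end{itemize}
Each main vertex $v$ has a \emph{port} $\hat v$. For each constraint $c=(x,y)$, we force the paths $x\to\hat x_c\to x_c$ and $y\to\hat y_c\to y_c$. We also force the arcs $\hat a_i\to a_i$, $b_j\to\hat b_j$, and $d_j\to\hat d_j$. As further ports, each $a_i$ receives $\Delta-2$ new forced children, and every other main vertex receives $\Delta-4$. Thus $a_i$ has $\Delta-1$ ports, and the other main vertices have $\Delta-3$.

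Give $a_i$, $b_j$, and $d_j$ the \emph{times} $\gamma_i$, $\alpha_j$, and $\beta_j$, respectively. List these vertices as $v_1,v_2,\dots$ by nondecreasing time, with the vertices $a_i$ first among those of equal time. Add \emph{clock vertices} $z_0,z_1,\dots$ as follows. If $v_s$ is some $a_i$, then $z_s$ is a forced child of $z_{s-1}$, and $\hat v_s$ is a forced child of $z_s$. Otherwise, $z_s$ has the forced parent set $\{z_{s-1},\hat v_s\}$. This completes the block. Its forced arcs contain a directed path from each $b_j$ or $d_j$ to every $a_i$ of strictly larger time.

Take $|V(H)|$ disjoint blocks and let $e:=|E(H)|$. We connect the blocks by the following undirected \emph{backbone}. For each port $\pi$, take a path $\pi,\pi_1,\dots,\pi_e$ with new vertices $\pi_s$. For each $s\in[e]$, take a new path, called \emph{bus $s$}, with one vertex for each port $\pi$ of any block, and join this vertex to $\pi_s$. Any $e$ disjoint pairs of ports can be connected by disjoint paths in the backbone, using bus $s$ for the $s$th pair.

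Realize each backbone edge $\{v,v'\}$ by three new vertices: a forced child of $v$, a forced child of $v'$, and a vertex whose forced parent set consists of these two. In the moralized graph, this creates a path from $v$ to $v'$ and adds one to the degree of each. The three new vertices lie on no directed cycle.

\textit{Intuition.} A variable selects a value by taking a parent $a_i$. The vertex $d_j$ claims the pair $(\alpha_j,\beta_j)$ for one constraint, and the degree bound makes $b_j$ choose the same constraint. If a claimed value is smaller than the selected one, the clock closes a directed cycle. By~\eqref{eq:profile}, no claimed value can then be larger either. The backbone turns one degree violation in every block into a subdivision of $H$.

\textit{Correctness.} $(\Rightarrow)$ Let $\sigma$ be a satisfying assignment and consider its profile. Match the variables bijectively to indices $i$ with the same value, and the constraints bijectively to indices $j$ with the same pair. In every block, choose parent sets according to these matchings. This reaches score $t$.

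The vertices $x_c,y_c,b_j,d_j$ form disjoint cliques of size four, and each $a_i$ has one variable as a child. So every main vertex has degree $\Delta$. A variable has degree 4. A clock vertex $z_s$ has no neighbors other than $z_{s-1},z_{s+1},\hat v_s,\hat v_{s+1}$. A port has at most three neighbors in its block and one outside. All other vertices have degree at most 3. Hence the moralized graph belongs to $\Pi_\Delta\subseteq\Pi$.

To see acyclicity, give each variable $u$ and its vertices $u_c$ the time $\sigma(u)$. Give each port the time of its main vertex, $z_s$ the time of $v_s$, and $z_0$ the time 0. Because $\alpha_j<\beta_j$, no arc in a block decreases time. Arcs between vertices of equal time respect the following order: the clock vertices belonging to the $a_i$, the $\hat a_i$, the $a_i$, the variables, the $\hat u_c$, the $u_c$, the $b_j$ or $d_j$, the remaining ports, and the remaining clock vertices. Here clock vertices are sorted by index. Thus there is no directed cycle.

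$(\Leftarrow)$ Take a solution for some profile. Call a block \emph{faulty} if its part of the moralized graph contains $\Delta+1$ paths from one vertex to distinct ports that share only this vertex. If all blocks were faulty, we could take these vertices as branch vertices and join the ports through the backbone to obtain a subdivision of $H$. This is impossible, so some block is not faulty. In this block, none of the following cases occurs.

\textbf{Case 1:} Two variables choose the same $a_i$. Then $a_i$ reaches its own $\Delta-1$ ports, and one more port through each of the two variables.

\textbf{Case 2:} Two vertices $d_j,d_{j'}$ choose the same constraint $c$. Then $x_c$ reaches its own $\Delta-3$ ports, and one more through each of $b_j,d_j,b_{j'},d_{j'}$.

\textbf{Case 3:} Some $d_j$ chooses $c$, while $b_j$ chooses $x_{c'}$ with $c'\ne c$. Then $b_j$ reaches its own $\Delta-3$ ports, and one more through each of $d_j,x_c,y_c,x_{c'}$.

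Thus the variables are matched bijectively to the indices $i$, and the constraints to the indices $j$. Set $\sigma(u):=\gamma_i$ if $u$ chooses $a_i$. Let $c=(x,y)$ be matched to $j$. Since Case~3 does not occur, the parent of $x$ has a directed path to $b_j$. The parent of $y$ has a directed path to $d_j$. Acyclicity and the clock therefore give $\sigma(x)\le\alpha_j$ and $\sigma(y)\le\beta_j$.

Summed over all constraints, the left-hand sides total $3\sum_i\gamma_i$ and the right-hand sides total $\sum_j(\alpha_j+\beta_j)$. By~\eqref{eq:profile}, all these inequalities are equalities. Hence $(\sigma(x),\sigma(y))=(\alpha_j,\beta_j)\in R_c$ for every constraint.
\end{proof}

The theorem applies to $\Pi_\Delta$ for $\Delta\ge4$, and to the graphs without a subdivision of $K_h$ for $h\ge6$. For $\Delta\le2$, the class $\Pi_\Delta$ is minor-closed. With Theorem~\ref{thm:minor} and Corollary~\ref{cor:three}, we obtain the threshold.

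\begin{corollary}
Assume ETH and fix $\Delta$. Then \Moral{\Pi_\Delta} can be solved in $2^{\Oh(n)}\pI$ time if and only if $\Delta\le3$.
\end{corollary}

\section{BNSL with an Edge Budget}

We finally turn to \Moral{(\Pi_0+e)}. In this section, no vertex with a list occurs in an admissible parent set. Acyclicity is therefore automatic, and the hardness comes entirely from edges shared by several families.

\subsection{Three Parents}

\begin{theorem}\label{thm:edges3}
Unless ETH fails, \Moral{(\Pi_0+e)} with parent set size at most 3 and scores in $\{0,1\}$ cannot be solved
\begin{enumerate}
\item[a)] in $2^{o(n(\log\log n)^\kappa)}\pI$ time, or
\item[b)] in $g(k)\cdot|I|^{o(k/(\log k)^{1-\kappa})}$ time, for any function $g$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Construction.} Take an instance of \textsc{Cubic CSP}, with $q\le r^{1/3}$ for a). Merge parallel constraints by intersecting their relations, and reject if a relation becomes empty. Let $m$ be the remaining number of constraints. Choose a coloring $\tau$ of the variables in which variables at distance at most 2 get different colors. For a), use a greedy coloring with ten colors. For b), give every variable its own color.

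Create a vertex for each variable and a \emph{value vertex} $(i,\alpha)$ for each color $i$ and each $\alpha\in[q]$. For each constraint $c=(x,y)$, create two vertices $h_c$ and $h'_c$. Their admissible sets are, respectively,
\[
\{x,(\tau(x),\alpha),(\tau(y),\beta)\}\ \text{ for }(\alpha,\beta)\in R_c,
\qquad
\{x,y,(\tau(y),\beta)\}\ \text{ for }\beta\in[q].
\]
For a), add for every pair of value vertices a vertex with this pair as its forced parent set, and let $e_0:=3\binom{10q}{2}$. For b), let $e_0:=m$. Set $k:=8m+r+e_0$.

\textit{Correctness.} Consider any choice of admissible sets. There are $6m$ edges at the vertices $h_c,h'_c$ and $m$ edges between variables. The edges between value vertices, together with the arcs into the added vertices in a), number exactly $e_0$.

All other edges join a variable to a value vertex. Every variable $u$ has such a neighbor of color $\tau(u)$, and for every constraint $(x,y)$, the variable $x$ has one of color $\tau(y)$. These are $r+m$ distinct pairs of a variable and a color, and no other pairs occur. The budget is thus met if and only if each pair accounts for exactly one edge.

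In that case, let $\sigma(u)$ be the value of the neighbor of $u$ with color $\tau(u)$. For $c=(x,y)$, the vertices $h_c$ and $h'_c$ use the same value $\beta$, since $x$ has only one neighbor of color $\tau(y)$. So $h_c$ uses the pair $(\sigma(x),\sigma(y))$, which therefore lies in $R_c$. Conversely, choosing parent sets according to a satisfying assignment meets the budget.

In a), we have $n=\Theta(r)$. In b), we have $k=\Theta(r)$ and $|I|=(rq)^{\Oh(1)}$. Both statements now follow from Theorem~\ref{thm:csp}.
\end{proof}

\subsection{Unrestricted Parent Sets}
Enumerating all DAGs solves the problem in $2^{\Oh(n^2)}\pI$ time. The matching lower bound needs no coding, because large parent sets can compare the rows and columns of a matrix directly.

\begin{theorem}\label{thm:square}
Unless ETH fails, \Moral{(\Pi_0+e)} cannot be solved in $2^{o(n^2)}\pI$ time, even when all scores are 0 or 1.
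\end{theorem}
\begin{proof}
Let $G$ be an instance of \textsc{3-Coloring} with $\nu$ vertices and maximum degree at most 4. Set $s:=\lceil\sqrt\nu\rceil$ and $w:=8s$.

\textit{Construction.} Split the classes of a greedy 5-coloring of $G$ into at most $s+5\le w$ independent sets of size at most $s$. Assign these sets to different rows of a $w\times w$ matrix. At most $4s$ edges have an endpoint in any one row. We can therefore greedily assign columns to the edges so that edges with endpoints in a common row get different columns. Each incident vertex--edge pair now has its own cell.

Call a vector in $\F_3^w$ \emph{valid} for a row if cells of the same vertex have equal entries. Call it valid for a column if the two cells of each edge have different entries. Then $G$ is 3-colorable if and only if some matrix has only valid rows and columns.

Create vertices $a_i^\alpha$ and $b_j^\alpha$ for $i,j\in[w]$ and $\alpha\in\F_3$. Add eight vertices with the following forced parent sets: the set of all $a_i^\alpha$, the set of all $b_j^\alpha$, and the six sets $\{a_i^\alpha\mid i\in[w]\}\cup\{b_j^\beta\mid j\in[w]\}$ with $\alpha\ne\beta$. Let $e_0$ be the number of edges that these eight families create. Among the first $6w$ vertices, the only pairs left non-adjacent are the pairs $\{a_i^\alpha,b_j^\alpha\}$.

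Add one vertex for each row $i$ and one for each column $j$. Their admissible sets are, respectively,
\[
\{a_i^0,a_i^1,a_i^2\}\cup\{b_j^{x_j}\mid j\in[w]\}
\qquad\text{and}\qquad
\{b_j^0,b_j^1,b_j^2\}\cup\{a_i^{y_i}\mid i\in[w]\},
\]
where $x$ is valid for row $i$ and $y$ is valid for column $j$. Set $k:=e_0+2w(w+3)+w^2$.

\textit{Correctness.} The row and column vertices have $2w(w+3)$ incoming arcs. For the cell $(i,j)$, the choice for row $i$ adds the edge $\{a_i^{x_j},b_j^{x_j}\}$, and the choice for column $j$ adds the edge $\{a_i^{y_i},b_j^{y_i}\}$. There are no other new edges. The budget is met if and only if these two edges coincide for every cell, that is, if and only if the chosen rows and columns describe the same matrix.

We have $n=8w+8=\Oh(\sqrt\nu)$, and the instance can be written down in $2^{\Oh(\sqrt\nu)}$ time. The supposed algorithm would thus decide $G$ in $2^{o(\nu)}$ time.
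\end{proof}

For instances in which acyclicity is automatic, Gr\"uttemeier and Komusiewicz~\cite{GK22} reduce \Moral{(\Pi_0+e)} to \Moral{(\Pi_F+e)} in polynomial time. Their reduction keeps $k$, adds one vertex, and increases the parent set size by one.

\begin{corollary}
Assuming ETH, the time bounds excluded by Theorems~\ref{thm:edges3} and~\ref{thm:square} are also excluded for \Moral{(\Pi_F+e)} with integer scores. Those of Theorem~\ref{thm:edges3} are excluded already for parent set size at most 4.
\end{corollary}

\section{Conclusion}

A fixed minor-closed constraint on the moralized graph adds only a subexponential factor to the $2^n$ running time of exact structure learning. Under ETH, a degree bound of 4 or an edge budget rules out single-exponential time altogether, although the same constraints on the skeleton preserve it. Our results are asymptotic and concern arbitrary local scores. The constant $\kappa$ is very small, and we have not shown that the hard instances arise from a particular statistical score.

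Two questions remain directly open. The first concerns the classes that are closed under topological minors and contain $\Pi_3$ but not $\Pi_4$. Is learning single-exponential for all such classes with finitely many forbidden topological minors? The graphs without a subdivision of $K_5$ are a natural first case. The second is quantitative. For maximum degree 4, trying all parent sets takes $2^{\Oh(n\log n)}\pI$ time. Is this optimal? Our lower bound has only $(\log\log n)^\kappa$ in place of $\log n$.

\begin{thebibliography}{99}
\small
\bibitem{A98} N. Alon. The Shannon capacity of a union. \emph{Combinatorica} 18(3), 1998.
\bibitem{AST90} N. Alon, P. Seymour, and R. Thomas. A separator theorem for nonplanar graphs. \emph{J. Amer. Math. Soc.} 3(4), 1990.
\bibitem{AFS12} O. Amini, F. V. Fomin, and S. Saurabh. Counting subgraphs via homomorphisms. \emph{SIAM J. Discrete Math.} 26(2), 2012.
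\bibitem{BST23} J. Baste, I. Sau, and D. M. Thilikos. Hitting minors on bounded treewidth graphs. IV. An optimal algorithm. \emph{SIAM J. Comput.} 52(4), 2023.
\bibitem{BHKK07} A. Bj\"orklund, T. Husfeldt, P. Kaski, and M. Koivisto. Fourier meets M\"obius: fast subset convolution. In \emph{Proc. STOC}, 2007.
\bibitem{CDNW25} R. Curticapean, S. D\"oring, D. Neuen, and J. Wang. Can you link up with treewidth? In \emph{Proc. STACS}, 2025.
\bibitem{CFG17} M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Soca{\l}a. Tight lower bounds on graph embedding problems. \emph{J. ACM} 64(3), 2017.
\bibitem{D17} R. Diestel. \emph{Graph Theory}, 5th edition. Springer, 2017.
\bibitem{DJM20} V. Dujmovi\'c, G. Joret, P. Micek, P. Morin, T. Ueckerdt, and D. R. Wood. Planar graphs have bounded queue-number. \emph{J. ACM} 67(4), 2020.
\bibitem{GK22} N. Gr\"uttemeier and C. Komusiewicz. Learning Bayesian networks under sparsity constraints: a parameterized complexity analysis. \emph{J. Artif. Intell. Res.} 74, 2022. arXiv:2004.14724.
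\bibitem{GKM21} N. Gr\"uttemeier, C. Komusiewicz, and N. Morawietz. On the parameterized complexity of polytree learning. In \emph{Proc. IJCAI}, 2021.
\bibitem{HSS26} J. Harviainen, F. Sommer, and M. Sorge. Exact and approximate algorithms for polytree learning. arXiv:2605.03622, 2026.
\bibitem{IPZ01} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63(4), 2001.
\bibitem{KG13} E. J. Kim and D. Gon\c{c}alves. On exact algorithms for the permutation CSP. \emph{Theor. Comput. Sci.} 511, 2013.
\bibitem{KP13} J. H. Korhonen and P. Parviainen. Exact learning of bounded tree-width Bayesian networks. In \emph{Proc. AISTATS}, 2013.
\bibitem{M10} D. Marx. Can you beat treewidth? \emph{Theory of Computing} 6, 2010.
\bibitem{O26} OpenAI. Integer multiplication below $n\log n$. Preprint, 2026. Cited from memory, for attribution only; no result of it is assumed here.
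\bibitem{OM03} S. Ott and S. Miyano. Finding optimal gene networks using biological constraints. \emph{Genome Informatics} 14, 2003.
\bibitem{SM06} T. Silander and P. Myllym\"aki. A simple approach for finding the globally optimal Bayesian network structure. In \emph{Proc. UAI}, 2006.
\end{thebibliography}

\end{document}
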